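\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Var}{Var}

\title[A short proof of the rate for Ginibre]{\bf A short proof of the exact Gumbel convergence rate for the complex Ginibre spectral radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R_n$ be the spectral radius of an $n\times n$ matrix of independent standard complex Gaussians. Put $\gamma_n=\log n-2\log(\sqrt{2\pi}\log n)$, and write $F_n$ for the distribution function of $\sqrt{4\gamma_n}(R_n-\sqrt n-\frac12\sqrt{\gamma_n})$. Ma and Meng showed that the $W_1$ and Kolmogorov distances from $F_n$ to the Gumbel law are asymptotic to
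$$\frac{2\log\log n}{\log n}\qquad\text{and}\qquad\frac{2\log\log n}{e\log n},$$
respectively. We give a short proof of both results, with remainder $O(1/\log n)$. Starting from Kostlan's representation, a geometric series shows that $F_n$ is close to a translate of the Gumbel law on a central interval, and the Gaussian Poincar\'e inequality controls both tails at once.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60G70, 60E15

\section{Introduction}

The Gaussian ensembles introduced by Ginibre \cite{Ginibre} are the basic exactly solvable models of non-Hermitian random matrix theory; see \cite{BF} for a survey. In the complex case, the eigenvalues of an $n\times n$ matrix spread almost uniformly over the disc of radius $\sqrt n$. This note concerns the eigenvalue farthest from the origin.

Throughout, the entries of the $n\times n$ matrix $G_n$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\C$, and $R_n$ is the largest modulus of an eigenvalue of $G_n$. We write $F_n$ for the distribution function of
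$$X_n:=\sqrt{4\gamma_n}\Big(R_n-\sqrt n-\frac12\sqrt{\gamma_n}\Big),\qquad \gamma_n:=\log n-2\log(\sqrt{2\pi}\log n).$$
Kostlan \cite{Kostlan} observed that the moduli of the eigenvalues are distributed, as a set, like independent random variables. From this, Rider \cite{Rider} deduced that $F_n$ converges to the Gumbel distribution function $\Lambda(x)=e^{-e^{-x}}$. Gumbel limits were later found for the real Ginibre ensemble \cite{RS}, for a class of radial Coulomb gases \cite{CP}, and for complex i.i.d.\ matrices under moment assumptions \cite{CEX}.

The exact speed in Rider's theorem was determined by Ma and Meng \cite{MM25}. Their main result is stated for the Wasserstein distance, which for distribution functions $F$ and $H$ on the line equals
$$W_1(F,H)=\int_{\R}|F(x)-H(x)|\,dx$$
(see \cite[Section 2.2]{Villani}). We reprove their two theorems, in a form that includes a bound on the remainder.

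\begin{thm}\label{thm1}
For the complex Ginibre ensemble, as $n\to\infty$,
$$W_1(F_n,\Lambda)=\frac{2\log\log n+O(1)}{\log n}.$$
In particular, $\frac{\log n}{\log\log n}W_1(F_n,\Lambda)\to2$.
\end{thm}

The companion result is a sharp Berry--Esseen bound.

\begin{thm}\label{thm2}
For the complex Ginibre ensemble, as $n\to\infty$,
$$\sup_{x\in\R}|F_n(x)-\Lambda(x)|=\frac{2\log\log n+O(1)}{e\log n}.$$
In particular, $\frac{\log n}{\log\log n}\sup_{x}|F_n(x)-\Lambda(x)|\to2/e$.
\end{thm}

Two methods have been used for these results. The proof in \cite{MM25} approximates each of Kostlan's variables by a Gaussian, using a Cram\'er-type moderate deviation theorem and a non-uniform Berry--Esseen bound. It then sums and integrates over several ranges of the index and of $x$, and finally transfers the result from an auxiliary variable to $X_n$. The second method, which follows Cipolloni, Erd\H{o}s, Schr\"oder and Xu \cite{CESX}, estimates a Fredholm determinant through the trace and the Hilbert--Schmidt norm of the correlation kernel. Hu and Ma \cite{HM2} obtained exact rates in this way, and Ma and Meng \cite{MM26} combined it with Laplace's method to extend Theorem \ref{thm2} to a class of radial potentials. The second method also reaches the rightmost eigenvalue, which we do not consider. For the extension of both theorems to complex i.i.d.\ entries under moment assumptions, see \cite{HM1}.

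Our proof needs neither a normal approximation theorem nor kernel estimates. It has three steps.
\begin{enumerate}
\item We add up the tail probabilities of Kostlan's variables exactly, before approximating anything. The sum is one Poisson weight times a nearly geometric series, so the range of indices is never split.
\item In Kostlan's representation, $R_n$ is a $1$-Lipschitz function of a Gaussian vector. The resulting variance bound replaces all further analysis of the two tails.
\item We compare $F_n$ with the translate $\Lambda(\cdot-\varepsilon_n)$, where
\begin{equation}\label{eps}
\varepsilon_n:=\log\frac{\log n}{\gamma_n}=\frac{2\log\log n+O(1)}{\log n}.
\end{equation}
They differ by $O(1/\log n)$ in both distances. The constants $2$ and $2/e$ then appear because the Gumbel density has integral $1$ and maximum $1/e$.
\end{enumerate}

Several ingredients come from earlier work. Replacing $-\log F_n$ by the expected number of eigenvalues outside a disc is common to both methods above. The expansion in Lemma \ref{central} appears in substance, on shorter intervals, in \cite[(3.9)]{MM25} and \cite[Proposition 1]{MM26}. A comparison with geometric series is made in \cite[Section 3.1]{MM26}, after a truncation and a termwise Laplace approximation, and the tails in \cite{HM2} are cut off by means of higher moment bounds. The variance bound for Lipschitz functions of Gaussian vectors is classical. Our contribution is the shorter argument. The only non-elementary results it quotes are Ginibre's eigenvalue density and that variance bound.

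Section 2 contains three lemmas, from which Theorems \ref{thm1} and \ref{thm2} are deduced in Sections 3 and 4.

We always take $n$ sufficiently large. The notation $a=O(b)$ means $|a|\le Cb$ with an absolute constant $C$, so all estimates are uniform in $x$ over the stated range.

\section{Preparation work}

Let $Z_1,\dots,Z_n$ be independent, where $Z_k$ is a standard complex Gaussian vector in $\C^k$, with density $\pi^{-k}e^{-|z|^2}$. Then $|Z_k|^2$ has the Gamma density $y^{k-1}e^{-y}/(k-1)!$ on $(0,\infty)$. Its mean and variance both equal $k$, and integration by parts gives
\begin{equation}\label{poisson}
\PP(|Z_k|^2>t)=\sum_{i=0}^{k-1}\frac{e^{-t}t^i}{i!},\qquad t>0.
\end{equation}
We begin with the case of Kostlan's theorem \cite{Kostlan} that we need, and recall its standard proof.

\begin{lem}\label{kostlan}
The variables $R_n$ and $\max_{1\le k\le n}|Z_k|$ have the same law.
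\end{lem}

\begin{proof}
By \cite{Ginibre}, the eigenvalues have joint density proportional to
$$\big|\det(z_j^{k-1})_{j,k=1}^n\big|^2e^{-\sum_j|z_j|^2}.$$
Expand the determinant and its conjugate, and integrate over $\{\max_j|z_j|\le r\}$ in polar coordinates. The angular integrals remove all cross terms, which leaves
$$\PP(R_n\le r)=C_n\prod_{k=1}^n\int_0^{r^2}\frac{y^{k-1}e^{-y}}{(k-1)!}\,dy$$
with $C_n$ independent of $r$. Letting $r\to\infty$ shows that $C_n=1$.
\end{proof}

The next lemma is the only asymptotic computation in the proof.

\begin{lem}\label{central}
For $|x|\le\sqrt{\gamma_n}$,
$$F_n(x)=\Lambda\Big(x-\varepsilon_n+O\Big(\frac{1+x^2}{\gamma_n}\Big)\Big).$$
\end{lem}

\begin{proof}
Put
$$u=\sqrt{\gamma_n}+\frac{x}{\sqrt{\gamma_n}},\qquad t=\Big(\sqrt n+\frac u2\Big)^2,\qquad q=\frac nt,\qquad p_k=\PP(|Z_k|^2>t).$$
Then $|u-\sqrt{\gamma_n}|\le1$, so $u^{-2}$ and $u^3/\sqrt n$ are both $O(\gamma_n^{-1})$. Since $X_n\le x$ is equivalent to $R_n^2\le t$, Lemma \ref{kostlan} gives $F_n(x)=\prod_{k=1}^n(1-p_k)$. By Chebyshev's inequality, $p_k\le n/(t-n)^2\le u^{-2}$ for all $k\le n$. Hence
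\begin{equation}\label{logF}
-\log F_n(x)=\big(1+O(\gamma_n^{-1})\big)\sum_{k=1}^np_k.
\end{equation}
When \eqref{poisson} is summed over $k\le n$, the term with $i=n-j$ occurs $j$ times. Therefore
\begin{equation}\label{exact}
\sum_{k=1}^np_k=\sum_{j=1}^n j\,\frac{e^{-t}t^{n-j}}{(n-j)!}=\frac{e^{-t}t^n}{n!}\sum_{j=1}^\infty jq^jc_j,\qquad c_j:=\prod_{i=0}^{j-1}\Big(1-\frac in\Big),
\end{equation}
where $c_j=0$ for $j>n$.

We have $1-j^2/n\le c_j\le1$ for every $j\ge1$, and
$$\sum_{j\ge1}jq^j=\frac q{(1-q)^2},\qquad \sum_{j\ge1}j^3q^j\le\sum_{j\ge1}j(j+1)(j+2)q^j=\frac{6q}{(1-q)^4}.$$
As $1-q=\frac u{\sqrt n}\big(1+O(\frac u{\sqrt n})\big)$, it follows that
$$\sum_{j\ge1}jq^jc_j=\frac q{(1-q)^2}\Big(1+O\Big(\frac1{n(1-q)^2}\Big)\Big)=\frac n{u^2}\big(1+O(\gamma_n^{-1})\big).$$
For the factor in front of the series, Stirling's formula and the expansion $\log(1+s)=s-s^2/2+O(s^3)$ give
\begin{align*}
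\frac{e^{-t}t^n}{n!}&=\frac{1+O(n^{-1})}{\sqrt{2\pi n}}\exp\Big(-u\sqrt n-\frac{u^2}4+2n\log\Big(1+\frac u{2\sqrt n}\Big)\Big)\\
&=\frac{e^{-u^2/2}}{\sqrt{2\pi n}}\big(1+O(\gamma_n^{-1})\big).
\end{align*}
Insert these two estimates into \eqref{exact} and \eqref{logF}. Because $u^2=\gamma_n(1+x/\gamma_n)^2$ and $\sqrt{n/(2\pi)}\,e^{-\gamma_n/2}=\log n$, we obtain
$$-\log F_n(x)=\frac{\log n}{\gamma_n}\cdot\frac{e^{-x-x^2/(2\gamma_n)}}{(1+x/\gamma_n)^2}\big(1+O(\gamma_n^{-1})\big).$$
The right side is $\exp\big(-x+\varepsilon_n+O((1+x^2)/\gamma_n)\big)$, as claimed.
\end{proof}

We turn to the tails. For all $y\in\R$, the Gumbel law satisfies
\begin{equation}\label{gumbel}
\Lambda'(y)=e^{-y}e^{-e^{-y}}\le e^{-|y|},\qquad \Lambda(-y)\le e^{-y},\qquad 1-\Lambda(y)\le e^{-y}.
\end{equation}
The first bound is clear for $y\ge0$, and for $y<0$ it is the inequality $s^2e^{-s}\le1$ at $s=e^{-y}$. The other two follow by integration.

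For $X_n$ we use the Gaussian Poincar\'e inequality \cite[Section 3.7]{BLM} in the following form. If $Z$ is a standard complex Gaussian vector in $\C^d$ and $f:\C^d\to\R$ is $L$-Lipschitz for the Euclidean norm, then $f(Z)$ is square integrable and
\begin{equation}\label{poincare}
\Var f(Z)\le L^2/2.
\end{equation}
The factor $1/2$ is the variance of each real coordinate of $Z$.

\begin{lem}\label{tails}
We have
$$\PP(|X_n|\ge\sqrt{\gamma_n})=O(\gamma_n^{-1})\qquad\text{and}\qquad\int_{\sqrt{\gamma_n}}^\infty\PP(|X_n|\ge y)\,dy=O(\gamma_n^{-1}).$$
\end{lem}

\begin{proof}
Denote the first probability by $\delta_n$. Since $F_n$ is continuous, Lemma \ref{central} at $x=\pm\sqrt{\gamma_n}$ and \eqref{gumbel} give the stronger bound
$$\delta_n=\Lambda\big(-\sqrt{\gamma_n}+O(1)\big)+1-\Lambda\big(\sqrt{\gamma_n}+O(1)\big)=O(e^{-\sqrt{\gamma_n}}).$$
The integral equals $\EE V$, where $V=\max(|X_n|-\sqrt{\gamma_n},0)$. The map $(z_1,\dots,z_n)\mapsto\max_k|z_k|$ is $1$-Lipschitz on $\C^1\times\dots\times\C^n$. By Lemma \ref{kostlan}, $V$ therefore has the law of a $\sqrt{4\gamma_n}$-Lipschitz function of $(Z_1,\dots,Z_n)$, and \eqref{poincare} yields $\Var V\le2\gamma_n$. By the Cauchy--Schwarz inequality,
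$$(\EE V)^2\le\PP(V>0)\,\EE V^2\le\delta_n\big(2\gamma_n+(\EE V)^2\big).$$
As $\delta_n\le1/2$ for large $n$, we conclude that $\EE V\le2\sqrt{\gamma_n\delta_n}=O(\gamma_n^{-1})$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

Set $\Lambda_n(x)=\Lambda(x-\varepsilon_n)$. The argument of $\Lambda$ in Lemma \ref{central} is $x+O(1)$, and so is $x-\varepsilon_n$. The mean value theorem and \eqref{gumbel} thus give
\begin{equation}\label{inside}
|F_n(x)-\Lambda_n(x)|=O\big(\gamma_n^{-1}(1+x^2)e^{-|x|}\big),\qquad |x|\le\sqrt{\gamma_n}.
\end{equation}
Outside this interval, bound the difference by $F_n+\Lambda_n$ on the left and by $(1-F_n)+(1-\Lambda_n)$ on the right. By \eqref{gumbel},
\begin{equation}\label{outside}
|F_n(x)-\Lambda_n(x)|\le\PP(|X_n|\ge|x|)+e^{\varepsilon_n-|x|},\qquad |x|\ge\sqrt{\gamma_n}.
\end{equation}
Integrating \eqref{inside} and \eqref{outside} and using Lemma \ref{tails}, we get $W_1(F_n,\Lambda_n)=O(\gamma_n^{-1})$. On the other hand,
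\begin{equation}\label{shift}
\Lambda(x)-\Lambda_n(x)=\int_0^{\varepsilon_n}\Lambda'(x-s)\,ds\ge0,
\end{equation}
and integration in $x$ shows that $W_1(\Lambda_n,\Lambda)=\varepsilon_n$. By the triangle inequality and \eqref{eps},
$$W_1(F_n,\Lambda)=\varepsilon_n+O(\gamma_n^{-1})=\frac{2\log\log n+O(1)}{\log n}.$$
This proves Theorem \ref{thm1}. \qed

\section{Proof of Theorem \ref{thm2}}

The bounds \eqref{inside} and \eqref{outside}, together with Lemma \ref{tails}, also give $\sup_x|F_n(x)-\Lambda_n(x)|=O(\gamma_n^{-1})$. Since $\Lambda''$ is bounded and $\varepsilon_n^2=O(\gamma_n^{-1})$, it follows from \eqref{shift} that
$$\Lambda(x)-F_n(x)=\varepsilon_n\Lambda'(x)+O(\gamma_n^{-1}),\qquad x\in\R.$$
The maximum of $\Lambda'$ is $\max_{s>0}se^{-s}=1/e$. Hence, by \eqref{eps},
$$\sup_{x\in\R}|F_n(x)-\Lambda(x)|=\frac{\varepsilon_n}e+O(\gamma_n^{-1})=\frac{2\log\log n+O(1)}{e\log n}.$$
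This proves Theorem \ref{thm2}. \qed

\end{document}
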